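# On the Analysis of Linear Programming for Unsupervised Binary Text Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof that Sandler's linear programming algorithm separates two topics without supervision, from documents whose length does not depend on the dictionary size $n$. Probability enters once, in a Chernoff bound. No general pseudoinverse theorem, independence coefficient or limiting argument is needed.

The original statement requires a correction. It promises that $O(n)$ documents suffice, and we show that this is false for the algorithm it names. We prove the theorem for the unchanged algorithm with $O(n^2)$ documents, which is the best possible order. The same proof gives the promised $O(n)$ bound when the two basis vectors are built from sets of words instead of single words.

## 1. INTRODUCTION

Can short unlabeled documents be sorted into two topics, if all we know is that the topics are at $L_1$ distance at least $\Gamma$? Sandler [9] proposed to pick the two farthest normalized columns of the word co-occurrence matrix, invert them by linear programming, and classify each document by its larger coefficient. His binary classification theorem [9, Theorem 3.3] says that, with probability $1-\delta$, this misclassifies at most an $\varepsilon$ fraction of the documents. Its hypothesis is that there are at least $f\cdot n$ documents of length at least $g$, where $f$ and $g$ are polynomial in $1/\Gamma$, $1/\varepsilon$ and $1/\delta$.

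The argument in [9], the only one we know for this algorithm, is a sketch that rests on three other results. These are the uniform convergence of the co-occurrence matrix, the generalized pseudoinverse theorem of Kleinberg and Sandler [6], and their tail bound for a single document. To complete it, one must also carry the sampling error through the linear program. One must further deal with the fact that the tail bound concerns a fixed matrix, while the pseudoinverse is computed from the documents being classified. We replace all of this with one inequality and one explicit formula.

The theorem cannot be proved exactly as printed. Its statement has $f\cdot n$ documents, whereas its proof lets the number of documents be any function of $n$, and the difference matters. Keeping every other part of the statement, we show the following.

- The unchanged algorithm succeeds with $f\cdot n^2$ documents (Theorem 3.3). This contains the claim argued for in [9].
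- It can fail with $o(n^2)$ documents, for any fixed length and any choice of its threshold (Theorem 4.1).
- It succeeds with $f\cdot n$ documents if its choice of two columns is modified (Theorem 4.2).

**Proof overview.** Within each topic, the observed co-occurrence matrix acts on bounded vectors almost like a matrix of rank one. We use this fact twice. Applied to the indicator of a frequent word, it puts the column of that word near the segment joining the topics. Applied to the classifier, it shows that documents on the same topic receive nearly the same score. Since it holds for all bounded vectors at once, the classifier may depend on the data.

Section 2 fixes the model. Section 3 contains the algorithm and the whole proof. Section 4 settles how the number of documents depends on $n$.

*Remark 1.* The linear program comes from [6, 9], and the idea that separating two points of the segment separates its endpoints is from [9]. A Chernoff bound followed by a union bound over sign vectors is a standard device; see Guédon and Vershynin [3, Lemma 4.1]. So is the mixing of relative and additive error [4]. Other algorithms are known to need few samples. Rabani, Schulman and Swamy [8] learn mixtures from $n\,\mathrm{polylog}\,n$ documents, and Huang, Kakade, Kong and Valiant [5] recover low-rank co-occurrence matrices from $O(n)$ samples. Both rely on spectral concentration for random matrices, which we do not need.

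## 2. GENERATIVE TEXT MODEL

We work under the assumptions of [9, Section 3.4]. The topics $W_1,W_2$ are probability distributions on a dictionary of $n$ words, with $\|W_1-W_2\|_1\ge\Gamma>0$. There are $m$ independent documents, $m/2$ on each topic. A document $d$ on topic $c$ consists of $s\ge2$ independent draws $w_1,\dots,w_s$ from $W_c$. Accuracy is measured up to exchanging the names of the two clusters. Throughout, $\varepsilon,\delta\in(0,1)$ and
$$L=3n+2\ln(2/\delta).$$

Let $e_w$ be the unit vector of the word $w$. The *signature* and the *pair distribution* of a document are
$$\tilde d=\frac1s\sum_i e_{w_i},\qquad B_d=\frac1{s(s-1)}\sum_{i\ne j}e_{w_i}e_{w_j}^{\top}.$$
Let $A_c$ be the average of $B_d$ over the documents on topic $c$, and let $A=(A_1+A_2)/2$. The *observed co-occurrence matrix* counts pairs of distinct positions in a common document, so it equals $\tilde{\mathcal R}=ms(s-1)A$. The vector of observed word frequencies is $r=A\mathbf 1$, and its expectation is $\mu=(W_1+W_2)/2$.

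For a set of words $T$ and a vector $p$, write $p(T)=\langle \mathbf 1_T,p\rangle$. When $r(T)>0$, the *normalized column* of $T$ and its ideal counterpart are
$$h_T=\frac{A\mathbf 1_T}{r(T)},\qquad \bar h_T=\frac{W_1(T)W_1+W_2(T)W_2}{2\mu(T)}.$$
Both are probability vectors, and $\bar h_T$ lies on the segment $[W_1,W_2]$. We abbreviate $\{w\}$ to $w$. Sandler's algorithm uses only single words, but larger sets cost nothing extra and will be useful in Section 4.

## 3. ALGORITHM AND ANALYSIS

The following is Algorithm 3 of [9] for two topics. The stoplist is empty, as in the experiments of that paper.

**ALGORITHM 1 (UNSUPERVISED CLASSIFICATION [9]).**
*Input:* The documents and a threshold $t=\tau\, ms(s-1)$.
*Output:* A cluster for each document.
*Description:*

1. Keep the columns of $\tilde{\mathcal R}$ with $L_1$ norm at least $t$, and normalize them. These are the vectors $h_w$ with $r(w)\ge\tau$.
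2. Let $H_1,H_2$ be two of them at the largest $L_1$ distance.
3. By linear programming, minimize $\max(\|x_1\|_\infty,\|x_2\|_\infty)$ subject to $\langle x_i,H_i\rangle=1$ and $\langle x_i,H_j\rangle=0$ for $i\ne j$.
4. Assign each document $d$ to the cluster $i$ with the larger $\langle x_i,\tilde d\rangle$.

The analysis allows any optimal solution in step 3 and any way of breaking ties.

### 3.1 Analyzing the co-occurrence matrix

Here is the only probabilistic step.

**LEMMA 3.1.** *Let $\eta,\tau\in(0,1]$ and $m\ge L/(\eta^2\tau)$. With probability at least $1-\delta$,*
$$\big\|A_c\,a-\langle a,W_c\rangle W_c\big\|_1\le\eta\,\big(\langle a,W_c\rangle+\tau\big)\quad\text{for } c=1,2 \text{ and all } a\in[0,1]^n. \tag{1}$$

PROOF. The left side is convex in $a$ and the right side is affine, so it suffices to treat $a\in\{0,1\}^n$. Fix such an $a$, a topic $c$ and a vector $x\in\{\pm1\}^n$. Put $p=\langle a,W_c\rangle$.

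For a document on topic $c$, the variable $Z=x^\top B_d\,a$ has mean $p\langle x,W_c\rangle$. Also $|Z|\le\langle a,\tilde d\rangle\le1$, so $\mathbf E Z^2\le p$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathbf E e^{\eta Z}\le\exp(\eta\,\mathbf EZ+\eta^2p)$. Multiplying over the $m/2$ documents and applying Markov's inequality gives
$$\Pr\big[x^\top A_c\,a>\mathbf EZ+\eta(p+\tau)\big]\le e^{-m\eta^2\tau/2}\le e^{-L/2}.$$
There are $2\cdot4^n$ triples $(a,c,x)$, and $2\cdot4^ne^{-L/2}\le\delta$. If none of these events occurs, maximizing over $x$ gives (1). $\square$

Averaging (1) over the two topics, with $a=\mathbf 1_T$, gives
$$|r(T)-\mu(T)|\le\Big\|A\mathbf 1_T-\tfrac12\big(W_1(T)W_1+W_2(T)W_2\big)\Big\|_1\le\eta\,(\mu(T)+\tau). \tag{2}$$
The two vectors compared here have norms $r(T)$ and $\mu(T)$. In any norm, $\big\|u/\|u\|-v/\|v\|\big\|\le2\|u-v\|/\max(\|u\|,\|v\|)$. Therefore
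$$\|h_T-\bar h_T\|_1\le4\eta\qquad\text{whenever } r(T)\ge\tau. \tag{3}$$

### 3.2 Analyzing the linear program

Any two frequent columns that are far apart give a good classifier.

**LEMMA 3.2.** *Let $0<\Delta\le2$, $\eta=\varepsilon\Delta^2/800$, $0<\tau\le1/2$ and $s\ge1/\eta$, and suppose that (1) holds. Let $H_1,H_2$ be normalized columns of sets with observed frequency at least $\tau$. If $\|H_1-H_2\|_1\ge\Delta$, then steps 3 and 4 misclassify at most an $\varepsilon$ fraction of the documents on each topic.*

PROOF. Let $D=\|H_1-H_2\|_1$ and $\sigma=\operatorname{sign}(H_1-H_2)$. The vectors
$$\frac{\sigma-\langle\sigma,H_2\rangle\mathbf 1}{D},\qquad\frac{\langle\sigma,H_1\rangle\mathbf 1-\sigma}{D}$$
are feasible in step 3, so the optimum is at most $2/\Delta$. Thus step 4 classifies by the sign of $\langle y,\tilde d\rangle$, where $y=\Delta(x_1-x_2)/4$ satisfies
$$\|y\|_\infty\le1,\qquad\langle y,H_1\rangle=\Delta/4,\qquad\langle y,H_2\rangle=-\Delta/4.$$

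By (3), both $H_i$ are within $4\eta\le\Delta/8$ of the segment $[W_1,W_2]$. A linear function on a segment attains its extremes at the endpoints. So, after naming the topics suitably,
$$\langle y,W_1\rangle\ge\Delta/8,\qquad\langle y,W_2\rangle\le-\Delta/8.$$

Fix a topic $c$ and put $z=(y-\langle y,W_c\rangle\mathbf 1)/2$. Then $\|z\|_\infty\le1$, and every misclassified document on this topic has $|\langle z,\tilde d\rangle|\ge\Delta/16$. Since $\langle z,W_c\rangle=0$, applying (1) to the positive and negative parts of $z$ gives $|z^\top A_cz|\le\eta(1+2\tau)\le2\eta$. Expanding the square,
$$\langle z,\tilde d\rangle^2\le\tfrac1s+\big(1-\tfrac1s\big)z^\top B_dz .$$
Hence $\langle z,\tilde d\rangle^2$ averages at most $3\eta$ over the documents on topic $c$. The misclassified fraction is at most $3\eta\,(16/\Delta)^2\le\varepsilon$. $\square$

### 3.3 Binary classification

It remains to find two frequent words whose columns are far apart.

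**THEOREM 3.3 (BINARY CLASSIFICATION).** *Let $\eta=\varepsilon\Gamma^4/80000$, and suppose that*
$$s\ge\frac1\eta,\qquad m\ge\frac{16\,nL}{\Gamma\eta^2}.$$
*Choose any threshold in the nonempty range $L/(\eta^2m)\le\tau\le\Gamma/(16n)$. With probability at least $1-\delta$, Algorithm 1 correctly classifies at least a $1-\varepsilon$ fraction of the documents.*

PROOF. By Lemma 3.1 we may assume (1). The positive parts of $W_1(w)-W_2(w)$ sum to at least $\Gamma/2$, while the numbers $\frac\Gamma4(\mu(w)+\frac1n)$ sum to exactly $\Gamma/2$. So some word $u$ satisfies
$$W_1(u)-W_2(u)\ge\frac\Gamma4\Big(\mu(u)+\frac1n\Big). \tag{4}$$
The left side is at most $2\mu(u)$, so $\mu(u)\ge\Gamma/(8n)\ge2\tau$. By (2), $r(u)\ge(2-3\eta)\tau\ge\tau$, and step 1 keeps $u$. Likewise it keeps a word $v$ that satisfies (4) with the topics exchanged. Now
$$\bar h_w=\mu+\frac{W_1(w)-W_2(w)}{4\mu(w)}\,(W_1-W_2),$$
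and the coefficient is at least $\Gamma/16$ for $w=u$ and at most $-\Gamma/16$ for $w=v$. By step 2 and (3),
$$\|H_1-H_2\|_1\ge\|h_u-h_v\|_1\ge\Gamma^2/8-8\eta\ge\Gamma^2/10.$$
Apply Lemma 3.2 with $\Delta=\Gamma^2/10$. $\square$

Thus $O(n^2\varepsilon^{-2}\Gamma^{-9}\log(2/\delta))$ documents of length $O(\varepsilon^{-1}\Gamma^{-4})$ suffice. The length does not depend on $\delta$.

*Remark 2.* We did not use the pseudoinverse theorem for $k$ topics, which [9, Theorem 3.2] quotes from [6]. For completeness, its existence claim follows from standard duality (compare [2, Proposition 3.2]). If $\|Wy\|_1\ge\gamma\|y\|_1$ for all $y$, with $\gamma>0$, then each functional $Wy\mapsto y_c$ has norm at most $1/\gamma$ on the column space of $W$. Extend these functionals to $(\mathbb R^n,\|\cdot\|_1)$ by Hahn–Banach. The extensions are the rows of a left inverse with entries of absolute value at most $1/\gamma$. The case $W=I$ shows that the inequality cannot be strict.

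## 4. NUMBER OF DOCUMENTS

### 4.1 Single words need quadratically many

With $o(n^2)$ documents, two columns may hold too little information to describe the topics.

**THEOREM 4.1.** *Fix $s\ge2$, and let $n\to\infty$ with $n,m$ even and $n\le m=o(n^2)$. Take any threshold, any rule that selects the solution in step 3 as a function of $H_1,H_2$, and any fixed rule for ties. There are topics with $\|W_1-W_2\|_1=2$ on which Algorithm 1 reaches accuracy $3/4$ with probability $o(1)$.*

We use McDiarmid's inequality [7]. If a function of $N$ independent variables changes by at most $b$ when one variable changes, then it deviates from its mean by $\lambda$ or more with probability at most $2\exp(-2\lambda^2/(Nb^2))$.

PROOF. Split the dictionary into $n/2$ pairs. For each pair, let a fair coin give one word to each topic. Let $W_c$ be uniform on its $n/2$ words.

First fix a classifier, that is, a map from documents to $\{1,2\}$. Let $\alpha$ be the expected fraction of documents that it maps to their own topic, given the coins. Flipping all coins turns $\alpha$ into $1-\alpha$, so $\mathbf E\alpha=1/2$. Flipping one coin moves each topic by $2/n$ in total variation, and so changes $\alpha$ by at most $2s/n$. Apply McDiarmid's inequality with $\lambda=1/8$, first to the coins and then to the documents. The classifier reaches accuracy $3/4$, under either naming of the clusters, with probability at most
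$$2e^{-n/(64s^2)}+2e^{-m/32}\le4e^{-n/(64s^2)}.$$

Next we count the classifiers that the algorithm can produce. The number $X$ of occurrences of a given word is binomial with mean $\nu=ms/n=o(n)$. Since $\mathbf E2^X\le e^\nu$, we have $\Pr[X\ge2\nu+\sqrt n]\le2^{-\sqrt n}$. So with probability $1-o(1)$, every column of $\tilde{\mathcal R}$ is a nonnegative integer vector with sum at most $K=\lceil s(2\nu+\sqrt n)\rceil=o(n)$. There are $\binom{n+K}{K}=e^{o(n)}$ such vectors, and two of them determine the classifier.

The classifier therefore belongs, with probability $1-o(1)$, to a list of size $e^{o(n)}$ that does not depend on the coins. By the union bound, the algorithm succeeds with probability $o(1)$ on average over the coins. The same is then true for some outcome of the coins. $\square$

Taking $\Gamma=2$, $\varepsilon=\delta=1/4$, a constant $s\ge g$ and $m=\lceil f\rceil n$ refutes the linear bound printed in [9, Theorem 3.3].

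### 4.2 Sets of words need linearly many

The extra factor of $n$ arises because each informative word may have frequency of order $1/n$. Pooling words removes it.

**ALGORITHM 2 (POOLED COLUMNS).**
*Input:* The documents and a constant $\rho\in(0,1]$.
*Output:* A cluster for each document.
*Description:*

1. Let $M=A-rr^\top$. Find a set $T$ for which $\|M\mathbf 1_T\|_1$ is at least $\rho$ times its maximum over all sets.
2. Run steps 3 and 4 of Algorithm 1 with $H_1=h_T$ and $H_2=h_{T^c}$.

**THEOREM 4.2.** *Let $\Delta=\rho\Gamma^2/20$ and $\eta=\varepsilon\Delta^2/800$. If $s\ge1/\eta$ and $m\ge L/(\eta^2\Delta)$, then with probability at least $1-\delta$, Algorithm 2 correctly classifies at least a $1-\varepsilon$ fraction of the documents.*

PROOF. By Lemma 3.1 we may assume (1) with $\tau=\Delta$. Let $U=\{w:W_1(w)>W_2(w)\}$. Applying (2) to the whole dictionary gives $\|r-\mu\|_1\le2\eta$, so $\|r(U)r-\mu(U)\mu\|_1\le4\eta$. Applying (2) to $U$ then shows that $M\mathbf 1_U$ is within $6\eta$ of
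$$\tfrac12\big(W_1(U)W_1+W_2(U)W_2\big)-\mu(U)\mu=\tfrac14\big(W_1(U)-W_2(U)\big)(W_1-W_2).$$
This vector has norm at least $\Gamma^2/8$. Hence $\|M\mathbf 1_T\|_1\ge\rho(\Gamma^2/8-6\eta)\ge2\Delta$, which forces $0<r(T)<1$. Since $r=r(T)h_T+r(T^c)h_{T^c}$, we have
$$M\mathbf 1_T=r(T)\,r(T^c)\,(h_T-h_{T^c}).$$
The two frequencies are at most $1$, and $\|h_T-h_{T^c}\|_1\le2$. So each of these three numbers is at least $\Delta$, and Lemma 3.2 applies. $\square$

Exhaustive search gives $\rho=1$. For polynomial running time, and only for that, we use a result of Alon and Naor [1]. For an absolute constant $\rho>0$ and any matrix $M$, their algorithm finds in polynomial time sets $S,T$ with $|\mathbf 1_S^\top M\mathbf 1_T|$ at least $\rho$ times the maximum over all pairs of sets. In our case the entries of $M\mathbf 1_T$ sum to zero, so $\max_S|\mathbf 1_S^\top M\mathbf 1_T|=\frac12\|M\mathbf 1_T\|_1$ for every $T$. Their algorithm therefore carries out step 1.

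## 5. CONCLUSION AND FURTHER DIRECTIONS

Inequality (1) controls both the columns that the algorithm selects and the scores that it gives to documents. With documents of constant length, Sandler's algorithm needs on the order of $n^2$ documents in the worst case, and pooling words reduces this to order $n$.

We have not optimized the powers of $\varepsilon$ and $\Gamma$. Lemma 3.1 treats each topic separately, so it adapts to any number of topics. Lemma 3.2 uses the fact that the ideal columns lie on a segment, and we do not address the question, raised in [9], of classification with more than two topics.
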